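# Exact Learning Curves for Reranking with Uneven Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reranking framework of Shen and Joshi (2005), a partial order $T$ says which pairs of ranks are compared in training, and a margin function $g$ says how widely each pair must be separated. We ask how much training data a given choice of $T$ and $g$ saves or wastes. In a high-dimensional Gaussian model that allows dependent candidates, we compute the asymptotic error of the maximum margin reranker exactly, for every $T$, every $g$, and every ratio of clusters to features. With many clusters and arbitrarily close scores, $T$ fixes the exponent of the learning curve, and the best margin is the typical distance between the two feature vectors. If some adjacent ranks are compared, no margin function then loses as much as a factor of two. With few clusters, the best margin is instead the mean score gap, and a poor choice can lose an unbounded factor.

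**Keywords:** reranking, uneven margins, partial order, perceptron, learning curve

## 1. Introduction

A reranker receives a *cluster* of $k$ candidates, such as parses or translations of one sentence, and returns the candidate with the highest score. Its training data consist of $m$ ranked clusters, with each candidate described by $d$ features.

Shen and Joshi (2005) organized the training methods for this task around two choices. The first is a partial order $T$ on the ranks, which covers best versus rest, splitting and ordinal regression. The second is a margin function $g$. Since only the top candidate matters at test time, they asked for wide margins near the top and used the *harmonic* function $g(j,l)=1/j-1/l$. They left open which function theory would recommend.

We ask a quantitative question: **what is a given choice of $T$ and $g$ worth, measured in training clusters?** Comparing upper bounds cannot settle this, so we compute the error itself. In the model of Section 4, the answers are as follows.

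- Suppose $m\gg d$ and scores can be arbitrarily close. The error is an explicit constant times $(d/m)^{1/h}$, where $h$ is the least rank difference in $T$. For $h=1$, the margin function enters through one factor, which always lies between $0.5005$ and $1$. It is least when margins are proportional to feature distances.
- Suppose $m\gg d$ and score gaps are bounded away from zero. Margins equal to the least possible gaps are within a factor of two of optimal. Almost every other choice learns, to leading order, from only one pair of ranks.
- Suppose $m\ll d$. Under a mild sign condition, the best margins are the mean score gaps, even if the ranks are noisy.

For long lists of independent Gaussian candidates, the mean gaps are asymptotically optimal among all learning algorithms at every fixed ratio $mk/d<1$. The harmonic function learns asymptotically nothing there. With many clusters, it approaches the worst factor, $1$.

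Section 2 reviews earlier work, and Section 3 explains the main ideas. Section 4 defines the model, Section 5 states the results, and Section 6 gives examples. The proofs are in the Appendix.

## 2. Previous works

### 2.1. Margins for ranking and reranking

Herbrich, Graepel and Obermayer (2000) trained large margin rankers on pairwise samples. Li et al. (2002) used uneven margins for unbalanced classification. Shen and Joshi (2005) combined these ideas in two perceptron algorithms and bounded the margin that they reach. Scaling a margin by the loss is also standard in structured prediction (Taskar, Guestrin, & Koller, 2003).

Later theory includes fast rates for pairwise ranking (Clémençon, Lugosi, & Vayatis, 2008) and bounds that do not deteriorate with the list length (Tewari & Chaudhuri, 2015). Kadıoğlu et al. (2021) treat noisy comparisons of Gaussian items. Lee, Yi and Oh (2025) prove a benefit of longer lists under Plackett–Luce noise. These bounds do not determine the error as a function of $T$ and $g$.

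### 2.2. Learning curves of large margin classifiers

For $k=2$, our problem is binary classification. Under centered log-concave distributions, the optimal error has order $d/m$ (Balcan & Long, 2013). For Gaussian data, Opper et al. (1990) derived the maximum margin learning curve by the replica method, and its tail is about $0.50\,d/m$. The constant $3/2$ for the worst consistent classifier also comes from replica calculations (see Engel & Van den Broeck, 2001). Our Theorem 1 contains both constants as special cases.

Rigorous curves at fixed $m/d$ are due to Montanari et al. (2019), Aubin et al. (2020), and Deng, Kammoun and Thrampoulidis (2022). We use their main tool, the convex Gaussian min-max theorem (Thrampoulidis, Oymak, & Hassibi, 2014), which builds on work of Gordon and Stojnic. Theorem 4 extends their approach to clusters. Theorem 3 uses the near orthogonality of samples in high dimension, as do Muthukumar et al. (2021).

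The closest exact optimization of uneven margins known to us is that of Kini et al. (2021), who find the best ratio of two class margins for a Gaussian mixture. There the ratio acts by moving the bias. A reranker has no bias, and its margins change the direction of the weight vector.

## 3. Ranks, gaps and margins

This section is informal.

### 3.1. Near ties

When clusters are plentiful, the learned vector is close to the target, and only nearly tied pairs constrain it. Ranks $j$ and $l$ are nearly tied only if all $l-j$ gaps between them are small. The shortest pairs of $T$ therefore dominate. A cluster rarely contains two near ties, so the contributions of these pairs add up, although the pairs are dependent.

### 3.2. Two roles of a margin

Among near ties, the usual score gap of a pair is irrelevant. What matters is how strongly an error in the weight vector moves the pair, and this is proportional to the distance between its feature vectors.

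When clusters are scarce, the learner can realize any scores on the training set, and it picks the cheapest ones that meet the margins. The margins then act as regression targets, so they should resemble the true score gaps.

## 4. A model for reranking

### 4.1. Problem definition

Fix $k\ge2$. The items of cluster $i$ are $\mathbf x_{i,1},\dots,\mathbf x_{i,k}\in\mathbb R^d$, listed from best to worst. A *pair* is $e=(j,l)$ with $j<l$, and its *length* is $|e|=l-j$. Let $T$ be any nonempty set of pairs, and let $g_e=g(j,l)>0$ for $e\in T$. The *full order* contains all pairs.

The *margin* of $\mathbf w\neq0$ is

$$\gamma(\mathbf w)=\min_{i\le m}\ \min_{(j,l)\in T}\frac{\mathbf w\cdot(\mathbf x_{i,j}-\mathbf x_{i,l})}{g(j,l)\,\|\mathbf w\|}.$$

This is the quantity in Shen and Joshi's model of pairwise classification with uneven margins. Let $\hat{\mathbf w}$ maximize it. Let $\theta(\mathbf w)$ be the angle between $\mathbf w$ and the target $\mathbf w^*$.

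### 4.2. Distribution of clusters

Choose coordinates in which $\mathbf w^*=(1,0,\dots,0)$, and write

$$\mathbf x_{i,r}-\mathbf x_{i,r+1}=(S_{i,r},\mathbf z_{i,r})\in\mathbb R\times\mathbb R^{d-1}.$$

Thus $S_i\in\mathbb R^{k-1}$ holds the true score gaps. Clusters are independent and identically distributed, and we often drop the index $i$. We make two assumptions.

**(A1)** For each of the $d-1$ remaining coordinates, its values in $\mathbf z_1,\dots,\mathbf z_{k-1}$ form an $N(0,\Sigma)$ vector, with $\Sigma$ positive definite. These vectors are independent of each other and of $S$.

**(A2)** $S=b+U$, where $b\in[0,\infty)^{k-1}$ is fixed. The vector $U$ has a continuous positive density $f$ on $[0,\infty)^{k-1}$, with $f(u)\le C\prod_r(1+u_r)^{-4}$.

Neither $\Sigma$ nor the law of $S$ depends on $m$ or $d$. The vector $b$ holds the least possible gaps.

The basic example is that of *independent items*. Each cluster consists of $k$ independent $N(0,I)$ vectors, shifted by a common offset and sorted by $\mathbf w^*$. Here $b=0$, and $\Sigma$ is tridiagonal with $2$ on the diagonal and $-1$ beside it.

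For $u\in\mathbb R^{k-1}$ and $e=(j,l)$, put $u_e=u_j+\dots+u_{l-1}$. Let $G\sim N(0,\Sigma)$ be independent of $S$, and let $\sigma_e^2=\operatorname{Var}G_e$. We call $\sigma_e$ the *feature distance* of $e$, since $\|\mathbf x_j-\mathbf x_l\|/\sqrt d\to\sigma_e$. Finally, put

$$\langle u,u'\rangle_\Sigma=u^\top\Sigma^{-1}u',\qquad \mathcal C(t)=\{u:\ u_e\ge t\,g_e\text{ for all }e\in T\}.$$

### 4.3. Swap rates

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Put $M_n(a)=\mathbb E(a+Z)_+^n$ for $n\ge1$, and $M_0=\Phi$.

For $e=(j,l)$ of length $n$, let $f_e$ be the density of $(U_j,\dots,U_{l-1})$. By (A2) it is bounded, continuous and positive. Define the *swap rate*

$$\lambda_e=M_n(0)\,\sigma_e^n\,f_e(0)/n!\,.$$

Integrating over a simplex gives

$$\Pr(U_e\le\sigma_et)\sim\frac{\lambda_e}{M_n(0)}\,t^n\quad(t\downarrow0),\qquad \Pr(U_e\le\sigma_et)\le Ct^n\quad(t>0).\tag{1}$$

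A vector at angle $\theta<\pi/2$ reverses $e$ in a fresh cluster when $S_e+G_e\tan\theta<0$. Let $\mathrm{err}(\mathbf w)$ be the probability of selecting a wrong top item, that is, of reversing some pair $(1,l)$. It increases with $\theta$, so it suffices to study the angle.

If $b=0$, then (1) and dominated convergence show that $e$ is reversed with probability asymptotic to $\lambda_e\theta^{|e|}$. Hence

$$\mathrm{err}(\mathbf w)\sim\lambda_{(1,2)}\,\theta(\mathbf w)\quad\text{as }\theta(\mathbf w)\to0.\tag{2}$$

## 5. Learning curves and optimal margins

Limits of random quantities are in probability. We write "whp" for "with probability tending to one".

### 5.1. Many clusters

Let $\gamma_0=\min_{e\in T}b_e/g_e$, and call $e\in T$ *tight* if $b_e=\gamma_0g_e$. If $b=0$, every pair of $T$ is tight. Let $h$ be the least length of a tight pair, let $J$ be the set of tight pairs of length $h$, and put $\Lambda=\sum_{e\in J}\lambda_e$.

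Choose $e\in J$ with probability $\lambda_e/\Lambda$, independently of $Z$, and set $A=g_e/\sigma_e$. By Lemma 2 of the Appendix, the equation

$$\mathbb E\,M_{h+2}(sA)=\binom{h+2}{2}\,\mathbb E\,M_h(sA)\tag{3}$$

has exactly one solution $s^*>0$. Define

$$K=\frac{M_h(0)}{\mathbb E\,M_h(s^*A)}.$$

**Theorem 1.** *Assume (A1) and (A2), and let $d\to\infty$ and $m/d\to\infty$.*

*(a) The maximum margin vector satisfies*

$$\frac md\,\Lambda\,\theta(\hat{\mathbf w})^h\to K.$$

*(b) Let $b=0$ and $\eta>0$. Whp every $\mathbf w$ with $\gamma(\mathbf w)>0$ satisfies $\frac md\Lambda\,\theta(\mathbf w)^h\le\frac{h+2}2+\eta$.*

*(c) Let $b=0$. Whp every $\mathbf w$ with $\gamma(\mathbf w)\ge\gamma(\hat{\mathbf w})/3$ satisfies $\theta(\mathbf w)\ge\eta_h\theta(\hat{\mathbf w})$, where $\eta_h>0$ depends only on $h$.*

Parts (b) and (c) apply to the perceptron. Start Shen and Joshi's Algorithm 1 at zero, with learning margin at least $4\max_{i,j}\|\mathbf x_{i,j}\|^2$. By their Theorem 1, it reaches a third of the optimal margin. For $b=0$, its error therefore matches (a) up to factors depending only on $h$.

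We next optimize over $g$. Let $K_h$ be the value of $K$ when $A$ is constant.

**Theorem 2.** *For every margin function, $K_h\le K<1$. Equality holds exactly when $g_e/\sigma_e$ is constant on $J$. For $h=1$,*

$$K_1=\frac{\phi(0)}{a\Phi(a)+\phi(a)}\approx0.5005,$$

*where $a\approx0.6388$ is the positive root of $a^3\Phi(a)=(1-a^2)\phi(a)$.*

Suppose $b=0$. The limit of $(m/d)\,\theta(\hat{\mathbf w})$ is then least exactly when $T$ contains all adjacent pairs and $g$ is proportional to $\sigma$ on them. For any $T$ containing an adjacent pair, (2) gives

$$\frac md\,\mathrm{err}(\hat{\mathbf w})\to K\,\frac{\lambda_{(1,2)}}{\sum_{(r,r+1)\in T}\lambda_{(r,r+1)}},\qquad \tfrac12<K<1.\tag{4}$$

Suppose instead that every $b_r$ is positive. The full order with $g_e=b_e$ makes all adjacent pairs tight. Its limiting angle is therefore less than twice that of any other choice of $T$ and $g$. For almost every $g$, the ratios $b_e/g_e$ are distinct, and $J$ contains a single pair.

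### 5.2. Few clusters

The next result does not need (A2). In particular, $S$ may have negative entries, so the observed ranks may be noisy.

Let $\bar S=\mathbb ES$, and let $u^g$ be the point of $\mathcal C(1)$ of least $\Sigma$-norm. Call $g$ *additive* if $g_e=q_e$ for a vector $q$ with positive entries. The harmonic function is additive.

**Theorem 3.** *Assume (A1) and $\mathbb E\|S\|^2<\infty$, and let $m\to\infty$ and $m/d\to0$.*

*(a) The maximum margin vector satisfies*

$$\sqrt{\frac dm}\,\cos\theta(\hat{\mathbf w})\to\frac{\langle\bar S,u^g\rangle_\Sigma}{\|u^g\|_\Sigma}.$$

*(b) Suppose $\bar S$ has positive entries and $\Sigma^{-1}$ has nonnegative entries. The largest limit over all $T$ and $g$ is $\|\bar S\|_\Sigma$, attained by the full order with $g_e=\bar S_e$. Up to scale, this is the only optimal additive function on the full order.*

The condition on $\Sigma^{-1}$ holds whenever the off-target features of different items are independent, even if their variances depend on the rank. In that case $\Sigma$ is positive definite with nonpositive off-diagonal entries, and such a matrix has a nonnegative inverse.

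The optimum parallels the classical use of expected order statistics in rank tests (Terry, 1952).

### 5.3. Comparable numbers of clusters and features

For $\alpha>0$, define a convex function on the plane by

$$F(\mu,\nu)=\Big(\alpha\,\mathbb E\operatorname{dist}_\Sigma^2\big(\mu S+\nu G,\ \mathcal C(1)\big)\Big)^{1/2}-\nu .$$

**Theorem 4.** *Assume (A1) and (A2), and let $d\to\infty$ and $m/d\to\alpha$. Let $(\mu^*,\nu^*)$ be the point of $\{F\le0\}$ nearest to the origin. Then*

$$\cos\theta(\hat{\mathbf w})\to\frac{\mu^*}{\|(\mu^*,\nu^*)\|}.$$

### 5.4. Independent items

Let $a_1>\dots>a_k$ be the expected order statistics of $k$ standard normal variables.

**Theorem 5.** *Consider independent items.*

*(a) The adjacent swap rates are $\lambda_{(r,r+1)}=(a_1+\dots+a_r)/\sqrt\pi$, and their sum is $\binom k2/\pi$.*

*(b) For the full order with harmonic margins, $K\to1$ as $k\to\infty$.*

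*(c) Fix $0<\beta<1$. Let $\theta_k$ be the limiting angle of Theorem 4 for the full order, with $\alpha=\beta/k$. As $k\to\infty$,*

$$\cos\theta_k\to\sqrt\beta\ \ \text{ if }g(j,l)=a_j-a_l,\qquad \cos\theta_k\to0\ \ \text{ if }g(j,l)=\tfrac1j-\tfrac1l .$$

*If $\mathbf w^*$ is uniform on the sphere, every learning algorithm has $\mathbb E\cos\theta\le\sqrt{mk/d}$.*

## 6. Examples and discussion

### 6.1. Choice of pairs

For independent items all feature distances are equal, so even margins are optimal when clusters are plentiful. By Theorem 5(a), a fully ranked cluster is then worth exactly $\binom k2$ independent comparisons. The best single split is at the median, although only the top item is tested. Table 1 evaluates (4) at the list lengths used by Shen and Joshi.

*Table 1.* Approximate limit of $(m/d)\,\mathrm{err}(\hat{\mathbf w})$ for independent items and even margins.

| Training pairs | $k=27$ | $k=1000$ |
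|---|---|---|
| best versus rest | 0.50 | 0.50 |
| split at the median | 0.096 | 0.0041 |
| full order | 0.0051 | 0.0000058 |

In their translation experiments, the splitting and ordinal regression orders omit nearby ranks, and have $h=400$ and $h=21$. This guards against unreliable ranks. Theorem 1 gives its asymptotic price when ranks are reliable: the exponent falls from $1$ to $1/400$ or $1/21$.

### 6.2. Choice of margins

The harmonic function can also be the best choice. Suppose the mean score at rank $j$ is proportional to $1/j$, and the off-target features are independent with unit variance. By Theorem 3, harmonic margins are optimal when clusters are scarce.

Call the squared limit in Theorem 3(a), divided by its maximum, the *efficiency* of a method. Here it is the squared correlation between the mean scores and a score vector with gaps $u^g$. For $k=27$, the efficiency is $1$ for the full order with harmonic margins, $0.73$ for best versus rest, and $0.44$ for the full order with even margins.

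Shen and Joshi's parsing f-scores for these methods are $89.8$, $89.5$ and $88.0$, in the same order. This is only an illustration, since we assumed the mean scores and their data are not in this limit.

## 7. Conclusions

We have computed the learning curve of the maximum margin reranker for every choice of pairs and margins. The margins should follow the mean score gaps when data are scarce. When data are plentiful, they should follow the feature distances, or the least score gaps if these are positive.

The results are asymptotic and assume that the off-target features are Gaussian and isotropic. If the top and bottom of a list used different features, the test loss could also affect the best margin. For fixed $k$ and finite $m/d$, Theorem 4 reduces the choice of $g$ to a finite-dimensional optimization, which we have not solved in closed form.

## Appendix

Let $N=m(k-1)$. Stack the vectors $\Sigma^{-1/2}S_i$ into $\mathbf s\in\mathbb R^N$. Treating the other coordinates in the same way gives an $N\times(d-1)$ standard Gaussian matrix $\mathbf Z$, independent of $\mathbf s$. Let $\mathbf C(t)$ be the product of $m$ copies of $\Sigma^{-1/2}\mathcal C(t)$. For $\mathbf w=(\mu,\mathbf v)$,

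$$\|\mathbf w\|\,\gamma(\mathbf w)\ge t\iff\mu\mathbf s+\mathbf Z\mathbf v\in\mathbf C(t).\tag{5}$$

Up to scale, $\hat{\mathbf w}$ is the shortest vector satisfying (5) with $t=1$.

Below, $\boldsymbol\xi\in\mathbb R^N$ and $\boldsymbol\zeta\in\mathbb R^{d-1}$ are further independent standard Gaussian vectors, and $c_h=\binom{h+2}2$. Constants $C$ do not depend on $m$ or $d$. We use two published results.

*Convexity lemma* (Pollard, 1991). If random convex functions on $\mathbb R^n$ converge pointwise in probability to a finite deterministic function, the convergence is uniform on compact sets.

*Gaussian min-max theorem* (Thrampoulidis et al., 2014, Theorem II.1 and inequality (21)). Let $\mathcal V,\mathcal U$ be compact, let $\psi$ be continuous on $\mathcal U$, and put

$$X=\min_{\mathbf v\in\mathcal V}\max_{\mathbf u\in\mathcal U}\big[\mathbf u^\top\mathbf Z\mathbf v-\psi(\mathbf u)\big],\qquad X'=\min_{\mathbf v\in\mathcal V}\max_{\mathbf u\in\mathcal U}\big[\|\mathbf v\|\,\boldsymbol\xi\cdot\mathbf u+\|\mathbf u\|\,\boldsymbol\zeta\cdot\mathbf v-\psi(\mathbf u)\big].$$

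Then $\Pr(X<c)\le2\Pr(X'\le c)$ for all $c$. If $\mathcal V$, $\mathcal U$ and $\psi$ are convex, then also $\Pr(X>c)\le2\Pr(X'\ge c)$.

### Three lemmas

**Lemma 1.** *Let $\mathcal P\subseteq\mathbb R^N$ be a nonempty polyhedron, and let $I\subset[0,\infty)$ be nonempty and compact. Put*

$$\delta=\min_{\|\mathbf v\|\in I}\operatorname{dist}(\mathbf Z\mathbf v,\mathcal P),\qquad \delta'=\min_{r\in I}\big(\operatorname{dist}(r\boldsymbol\xi,\mathcal P)-r\|\boldsymbol\zeta\|\big)_+ .$$

*Then $\Pr(\delta<c)\le2\Pr(\delta'\le c)$. If $I=[0,r_0]$, then also $\Pr(\delta>c)\le2\Pr(\delta'\ge c)$ and $\Pr(\delta>0)\le2\Pr(\delta'>0)$.*

**Proof.** Let $\psi$ be the support function of $\mathcal P$. Its domain is a closed convex cone, on which it is continuous. Let $\mathcal U$ be the intersection of this cone with the unit ball. Then

$$\operatorname{dist}(\mathbf y,\mathcal P)=\max_{\mathbf u\in\mathcal U}[\mathbf u\cdot\mathbf y-\psi(\mathbf u)],$$

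so $X=\delta$ for $\mathcal V=\{\mathbf v:\|\mathbf v\|\in I\}$.

In $X'$, the best $\mathbf v$ of norm $r$ has $\boldsymbol\zeta\cdot\mathbf v=-r\|\boldsymbol\zeta\|$. The objective is positively homogeneous in $\mathbf u$, so its maximum is $(\operatorname{dist}(r\boldsymbol\xi,\mathcal P)-r\|\boldsymbol\zeta\|)_+$. Thus $X'=\delta'$. For the last claim, let $c\downarrow0$. □

We always apply Lemma 1 conditionally on $\mathbf s$.

**Lemma 2.** *For $n>n'\ge0$, the ratio $M_n/M_{n'}$ is strictly increasing. If $\Psi(s)=\mathbb EM_{h+2}(sA)$, then $\Psi(s)/s^h$ has a unique minimizer on $(0,\infty)$, which is the only positive solution of (3).*

**Proof.** We have $M_n(a)=\phi(a)\int_0^\infty t^ne^{at-t^2/2}\,dt$. So $M_n/M_{n'}$ is the mean of $t^{n-n'}$ under the density proportional to $t^{n'}e^{at-t^2/2}$. Its derivative in $a$ is the covariance of $t^{n-n'}$ and $t$, which is positive.

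Differentiation and integration by parts give $M_n'=nM_{n-1}$ and $M_n=aM_{n-1}+(n-1)M_{n-2}$. Therefore

$$aM_{h+2}'(a)=(h+2)M_{h+2}(a)-2c_hM_h(a).\tag{6}$$

It follows that $aM'_{h+2}/M_{h+2}$ is strictly increasing. For each $a>0$, the function $t\mapsto e^{-ht}M_{h+2}(ae^t)$ is thus strictly log-convex. Hence $e^{-ht}\Psi(e^t)$ is strictly convex, and it tends to infinity as $t\to\pm\infty$. Its unique critical point is given by $s\Psi'(s)=h\Psi(s)$ with $s=e^t$. By (6), this is (3). □

Put $\varepsilon=(d/m)^{1/h}$ and

$$Q(\rho,\tau)=\frac{\Lambda}{c_hM_h(0)}\,\mathbb E(\tau A+\rho Z)_+^{h+2}.$$

**Lemma 3.** *Under the assumptions of Theorem 1, for each $\tau\ge0$,*

$$\frac1{\varepsilon^2d}\operatorname{dist}^2\big(\mathbf s+\varepsilon\rho\boldsymbol\xi,\ \mathbf C(\gamma_0+\varepsilon\tau)\big)\to Q(\rho,\tau),$$

*uniformly for $\rho$ in compact subsets of $\mathbb R$.*

**Proof.** The square root of the left side is convex in $\rho$, so by the convexity lemma we may fix $\rho$.

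Put $W_e=S_e-\gamma_0g_e$. This equals $U_e$ for a tight pair, and exceeds a positive constant for any other pair of $T$. The left side equals $d^{-1}\sum_{i\le m}\Delta_i^2$, where the $\Delta_i$ are independent copies of

$$\Delta=\min\big\{\|u\|_\Sigma:\ u_e\ge\tau g_e-\rho G_e-W_e/\varepsilon\ \text{ for all }e\in T\big\}.$$

Let $V_e=(\tau g_e-\rho G_e-W_e/\varepsilon)_+$ and $L=\max_{e\in T}|\tau g_e-\rho G_e|$. The vector with all entries equal to $\max_eV_e$ is feasible, so $\Delta\le C\max_eV_e\le CL$.

The shortest $u$ with $u_e=V_e$ has norm $V_e/\sigma_e$. By Cauchy–Schwarz, it satisfies $|u_{e'}|\le C_1L$ for all $e'\in T$, where $C_1=\max_{e,e'}\sigma_{e'}/\sigma_e$. Call a pair $e'$ *close* if $W_{e'}\le(C_1+1)\varepsilon L$. This $u$ meets the constraint of every pair that is not close. Consequently

$$\Delta^2=\sum_{e\in J}V_e^2/\sigma_e^2,\tag{7}$$

unless two pairs of $J$ are close or a pair outside $J$ is close.

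Given $G$, this exceptional event has probability at most $C(\varepsilon L)^{h+1}$. Indeed, a pair that is not tight can be close only if $\varepsilon L$ exceeds a positive constant. In the other cases, at least $h+1$ coordinates of $U$ are at most $C\varepsilon L$, and all marginals of $U$ have bounded densities. Both sides of (7) are at most $CL^2$, and $L$ has moments of all orders. Their expectations therefore differ by $O(\varepsilon^{h+1})$.

For $e\in J$, put $y=(\tau g_e-\rho G_e)/\sigma_e$. By (1),

$$\varepsilon^{-h}\,\mathbb E\big[V_e^2/\sigma_e^2\mid G\big]=\varepsilon^{-h}\int_0^{y_+}2(y-t)\Pr(U_e\le\sigma_e\varepsilon t)\,dt\ \to\ \frac{\lambda_e\,y_+^{h+2}}{c_hM_h(0)}.$$

The left side is at most $Cy_+^{h+2}$, so dominated convergence gives $\mathbb E\Delta^2=\varepsilon^h(Q+o(1))$.

Moreover, $\Delta=0$ unless some pair is close, which given $G$ has probability at most $C(\varepsilon L)^h$. Hence $\mathbb E\Delta^4=O(\varepsilon^h)$. Since $m\varepsilon^h=d$, the sum $d^{-1}\sum_i\Delta_i^2$ has mean $Q+o(1)$ and variance $O(1/d)$. □

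### Proof of Theorem 1

**Proof.** For $\rho>0$ and $s\ge0$, the inequality $Q(\rho,s\rho)\le\rho^2$ is equivalent to

$$\rho\le\bar\rho(s):=\Big(\frac{c_hM_h(0)}{\Lambda\Psi(s)}\Big)^{1/h}.$$

Also $Q(0,\tau)>0$ for $\tau>0$. By Lemma 2, the set $\{\rho,\tau\ge0:Q(\rho,\tau)\le\rho^2\}$ therefore has a unique point with largest $\tau$, namely $\rho^*=\bar\rho(s^*)$, $\tau^*=s^*\rho^*$. Equation (3) gives $\Lambda(\rho^*)^h=K$.

Consider the convex sets

$$\mathcal V(\tau)=\{\mathbf v:\ \mathbf s+\mathbf Z\mathbf v\in\mathbf C(\gamma_0+\varepsilon\tau)\}.$$

Apply Lemma 1 with $\mathcal P=\mathbf C(\gamma_0+\varepsilon\tau)-\mathbf s$. Together with Lemma 3 and $\|\boldsymbol\zeta\|/\sqrt d\to1$, it yields two facts.

(i) If $\rho>0$ and $Q(\rho,\tau)<\rho^2$, then whp $\mathcal V(\tau)$ contains a point of norm at most $\varepsilon\rho$.

(ii) If $Q(\rho,\tau)>\rho^2$ for all $\rho$ in a compact set $I\subset[0,\infty)$, then whp $\mathcal V(\tau)$ contains no point with $\|\mathbf v\|/\varepsilon\in I$.

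*Claim (a).* Fix $0<\eta<\rho^*$ and let $I=[0,\rho^*-\eta]\cup\{\rho^*+\eta\}$. On $I$ we have $Q(\rho,\tau^*)>\rho^2$. By continuity, this remains true with $\tau^*$ replaced by some $\tau_0\in(3\tau^*/4,\tau^*)$. Choose $\tau_1\in(\tau_0,\tau^*)$.

Since $Q$ is strictly increasing in $\tau$, (i) gives whp a point $\mathbf v_1\in\mathcal V(\tau_1)$ with $\|\mathbf v_1\|\le\varepsilon\rho^*$. The convex set $\mathcal V(\tau_0)$ contains $\mathbf v_1$, so (ii) implies that whp

$$\big|\,\|\mathbf v\|/\varepsilon-\rho^*\big|<\eta\quad\text{for all }\mathbf v\in\mathcal V(\tau_0).\tag{8}$$

On this event, every $\mathbf w$ with positive margin has a positive first coordinate. Otherwise a convex combination of $\mathbf w$ and $\mathbf w^*$ would have the form $(0,\mathbf v')$ and positive margin. Then $\mathbf v_1+t\mathbf v'\in\mathcal V(\tau_0)$ for all $t>0$, contradicting (8).

We may thus scale each such $\mathbf w$ to $(1,\mathbf v)$, so that $\tan\theta(\mathbf w)=\|\mathbf v\|$ and $\|\mathbf w\|\ge1$. For small $\varepsilon$,

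$$\gamma(\hat{\mathbf w})\ge\gamma\big((1,\mathbf v_1)\big)\ge\frac{\gamma_0+\varepsilon\tau_1}{\sqrt{1+(\varepsilon\rho^*)^2}}\ge\gamma_0+\varepsilon\tau_0.\tag{9}$$

By (5), $\hat{\mathbf v}\in\mathcal V(\tau_0)$. Since $\eta$ was arbitrary, (8) gives $\theta(\hat{\mathbf w})/\varepsilon\to\rho^*$, which is (a).

*Claim (b).* Here $\gamma_0=0$. The convex set $\mathcal V(0)$ contains $0$, and it contains $\mathbf v$ whenever $(1,\mathbf v)$ has positive margin. By (ii), for each $\rho>\bar\rho(0)$ it whp avoids the sphere of radius $\varepsilon\rho$, and so lies inside it. Since $M_{h+2}(0)=(h+1)M_h(0)$, we have $\Lambda\bar\rho(0)^h=(h+2)/2$.

*Claim (c).* By (9), any such $\mathbf w$ has $\mathbf v\in\mathcal V(\tau^*/4)$. Put $\rho_0=Q(0,\tau^*/4)^{1/2}$. Jensen's inequality gives $Q(\rho,\tau^*/4)\ge\rho_0^2$ for all $\rho$. By (ii), whp all these vectors satisfy $\|\mathbf v\|>\varepsilon\rho_0/2$.

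It remains to compare $\rho_0$ with $\rho^*$. Let $n=h+2$ and $B=s^*A$. Since $Q(\rho^*,\tau^*)=(\rho^*)^2$,

$$(\rho_0/\rho^*)^2=4^{-n}\,\mathbb EB^n\big/\,\mathbb E(B+Z)_+^n .$$

By (3), $\mathbb E(B+Z)_+^n\ge c_hM_h(0)=\frac n2\,\mathbb EZ_+^n$. Minkowski's inequality, applied to $(B+Z)_+\le B+Z_+$, now gives

$$(\rho_0/\rho^*)^2\ge4^{-n}\big(1-(2/n)^{1/n}\big)^n.$$

This is positive and depends only on $h$. □

### Proof of Theorem 2

**Proof.** Let $B=s^*A$. Since $B>0$, we have $\mathbb EM_h(B)>M_h(0)$, and so $K<1$.

The function $M_{h+2}$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Define $\chi$ by $M_h=\chi\circ M_{h+2}$. At $y=M_{h+2}(a)$,

$$\chi'(y)=\frac{h\,M_{h-1}(a)}{(h+2)M_{h+1}(a)},\qquad \frac{\chi(y)}y=\frac{M_h(a)}{M_{h+2}(a)}.$$

Both expressions are strictly decreasing by Lemma 2. In particular, $\chi$ is strictly concave.

Now take $y=\mathbb EM_{h+2}(B)$, so that $K=c_hM_h(0)/y$. Let $y_h$ be the value of $y$ for constant $A$. By (3), $\chi(y_h)/y_h=1/c_h$. For general $A$, (3) and Jensen's inequality give

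$$y/c_h=\mathbb E\,\chi\big(M_{h+2}(B)\big)\le\chi(y).$$

Hence $y\le y_h$, with equality exactly when $B$ is constant. This proves $K\ge K_h$ and the case of equality.

For $h=1$, substitute $M_1=a\Phi+\phi$ and $M_3=(a^3+3a)\Phi+(a^2+2)\phi$ into $M_3=3M_1$. □

### Proof of Theorem 3

**Proof.** *Claim (a).* Let $\mathbf X=[\mathbf s\ \ \mathbf Z]$. With probability at least $1-2e^{-t^2/2}$, all $N$ singular values of $\mathbf Z$ are within $\sqrt N+t$ of $\sqrt{d-1}$ (Davidson & Szarek, 2001). Also $\|\mathbf s\|^2=O_P(m)$. Since $m/d\to0$, the matrix $\mathbf H=d(\mathbf X\mathbf X^\top)^{-1}$ satisfies $\|\mathbf H-I\|\to0$ in operator norm.

The shortest solution of $\mathbf X\mathbf w=\mathbf u$ is $\mathbf X^\top\mathbf H\mathbf u/d$, and its squared norm is $\mathbf u^\top\mathbf H\mathbf u/d$. By (5), we may take $\hat{\mathbf w}=\mathbf X^\top\mathbf H\hat{\mathbf u}/d$, where $\hat{\mathbf u}$ minimizes $\mathbf u^\top\mathbf H\mathbf u$ on $\mathbf C(1)$.

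The shortest point $\mathbf u^0$ of $\mathbf C(1)$ consists of $m$ copies of $\Sigma^{-1/2}u^g$. By convexity of $\mathbf C(1)$ and optimality of $\hat{\mathbf u}$,

$$\|\hat{\mathbf u}-\mathbf u^0\|^2\le\|\hat{\mathbf u}\|^2-\|\mathbf u^0\|^2=o_P(m).$$

The law of large numbers for $\mathbf s\cdot\mathbf u^0$ now gives

$$\hat{\mathbf w}\cdot\mathbf w^*=\frac{\mathbf s^\top\mathbf H\hat{\mathbf u}}d=\frac md\big(\langle\bar S,u^g\rangle_\Sigma+o_P(1)\big),\qquad\|\hat{\mathbf w}\|^2=\frac md\big(\|u^g\|_\Sigma^2+o_P(1)\big).$$

Dividing the first expression by $\|\hat{\mathbf w}\|$ proves (a).

*Claim (b).* By Cauchy–Schwarz, the limit is at most $\|\bar S\|_\Sigma$, with equality exactly when $u^g$ is a positive multiple of $\bar S$. For the full order and $g_e=q_e$, we have $\mathcal C(1)=q+[0,\infty)^{k-1}$. Since $\Sigma^{-1}q$ has nonnegative entries, the shortest point of this set is $q$. □

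### Proof of Theorem 4

**Proof.** The entries of $S$ are positive almost surely. So $\operatorname{dist}_\Sigma(\mu S+G,\mathcal C(1))$ decreases to zero as $\mu\to\infty$, and $F(\mu,1)<0$ for large $\mu$. By convexity, $\{F<0\}$ is dense in $\{F\le0\}$. Also $F(0,0)>0$, so $(\mu^*,\nu^*)$ is well defined and nonzero.

For $\nu\ge0$, put

$$F_m(\mu,\nu)=\frac1{\sqrt d}\min_{\|\mathbf v\|\le\nu}\operatorname{dist}(\mu\mathbf s+\mathbf Z\mathbf v,\mathbf C(1)),\qquad \bar F(\mu,\nu)=\min_{0\le r\le\nu}F(\mu,r)_+ .$$

By the law of large numbers and the convexity lemma,

$$d^{-1/2}\big(\operatorname{dist}(\mu\mathbf s+r\boldsymbol\xi,\mathbf C(1))-r\|\boldsymbol\zeta\|\big)\to F(\mu,r)$$

uniformly on compact sets. Lemma 1 therefore gives $F_m\to\bar F$ pointwise. It also gives $F_m(\mu,\nu)=0$ whp whenever $F(\mu,\nu)<0$. The Lipschitz constant of $F_m$ is at most $(\|\mathbf s\|+\|\mathbf Z\|)/\sqrt d=O_P(1)$, so $F_m\to\bar F$ uniformly on compact sets.

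Let $\hat{\mathbf w}=(\hat\mu,\hat{\mathbf v})$ be the shortest solution of (5) with $t=1$. Taking points with $F<0$ near $(\mu^*,\nu^*)$ shows that $\|\hat{\mathbf w}\|\le\|(\mu^*,\nu^*)\|+o_P(1)$. Since $F_m(\hat\mu,\|\hat{\mathbf v}\|)=0$, we also have $\bar F(\hat\mu,\|\hat{\mathbf v}\|)\to0$.

The function $\bar F$ is continuous, and its only zero of norm at most $\|(\mu^*,\nu^*)\|$ is $(\mu^*,\nu^*)$. By compactness, $(\hat\mu,\|\hat{\mathbf v}\|)\to(\mu^*,\nu^*)$. □

### Proof of Theorem 5

**Proof.** *Claim (a).* On the orthant, $f(u)$ is proportional to $\exp(-u^\top\Sigma^{-1}u/2)$. Hence

$$f_{(r,r+1)}(0)=-\int\partial_rf=(\Sigma^{-1}\bar S)_r.$$

Let $q_r=a_1+\dots+a_r$, so that $q_0=q_k=0$. Then

$$(\Sigma q)_r=2q_r-q_{r-1}-q_{r+1}=a_r-a_{r+1}=\bar S_r.$$

Thus $f_{(r,r+1)}(0)=q_r$. Since $\sigma_e=\sqrt2$ and $M_1(0)=1/\sqrt{2\pi}$, we get $\lambda_{(r,r+1)}=q_r/\sqrt\pi$.

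Finally, $\sum_rq_r=\sum_j(k-j)a_j$ is the expected sum, over all pairs of the $k$ normal variables, of the larger one. This equals $\binom k2/\sqrt\pi$.

*Claim (b).* Here $A=1/(\sqrt2\,r(r+1))$ with probability $p_r=\sqrt\pi\,q_r/\binom k2$. We have $p_r\le rp_1$, and $p_1=O(\sqrt{\log k}/k^2)$ because $a_1\le\sqrt{2\log k}$. It follows that $\mathbb EA\le p_1\log k$ and $\mathbb EA^3\ge p_1/27$. Hence $\mathbb EA/(\mathbb EA^3)^{1/3}\to0$.

For $B=s^*A$, Jensen's inequality and (3) give

$$\mathbb EB^3\le\mathbb EM_3(B)=3\,\mathbb EM_1(B)\le3+3(\mathbb EB^3)^{1/3}.$$

So $\mathbb EB^3$ is bounded, and therefore $\mathbb EB\to0$. Since $M_1$ is 1-Lipschitz, $K\to1$.

*Claim (c).* Let $\mathcal M\subset\mathbb R^k$ be the cone of nonincreasing vectors, and let $\Pi$ be the projection onto it. Let $Y$ hold $k$ standard normal variables in decreasing order, so that $\mathbb EY=a$. Let $\xi\sim N(0,I_k)$ be independent of $Y$. We use two known facts:

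- $\|a\|^2/k\to1$ (Hoeffding, 1953).
- $\mathbb E\|\Pi\xi\|^2=\sum_{j\le k}1/j$ (see Amelunxen et al., 2014).

Write $g(j,l)=u_j-u_l$, where now $u\in\mathcal M$ has coordinate sum zero. The $\Sigma$-norm of the gaps of a vector in $\mathbb R^k$ equals that vector's distance to the constants. Hence the expectation in the definition of $F$ is

$$D^2=\mathbb E\operatorname{dist}^2(\mu Y+\nu\xi-u,\mathcal M).$$

Since $\mathbb E\|Y-a\|^2=k-\|a\|^2=o(k)$, replacing $Y$ by $a$ changes $D$ by $o(\sqrt k)$.

For the mean gaps, $u=a$, and we put $\varrho=1$. For harmonic margins, we rescale $g$ so that $\|u\|^2=k$, and put $\varrho=0$. Rescaling does not affect the angle, and it gives $u\cdot a=O(\sqrt k\log^{3/2}k)$. In both cases $u\cdot a/k\to\varrho$.

The function $\|\Pi y\|=\max\{z\cdot y:z\in\mathcal M,\ \|z\|\le1\}$ is sublinear in $y$. It vanishes at $-a$ and $-u$, by Chebyshev's sum inequality. For $u=a$, it follows that $\|\Pi(\mu a-u)\|=(\mu-1)_+\|a\|$. For harmonic margins,

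$$\big(\mu\|a\|-u\cdot a/\|a\|\big)_+\le\|\Pi(\mu a-u)\|\le\mu_+\|a\|.$$

In both cases $\|\Pi(\mu a-u)\|/\sqrt k\to(\mu-\varrho)_+$.

Adding $\nu\xi$ changes the norm of the projection by at most $|\nu|(\|\Pi\xi\|+\|\Pi(-\xi)\|)$, which has second moment $O(\log k)$. Using $\operatorname{dist}^2(y,\mathcal M)=\|y\|^2-\|\Pi y\|^2$, we obtain

$$F(\mu,\nu)\to\sqrt{\beta\big((\varrho-\mu)_+^2+1-\varrho^2+\nu^2\big)}-\nu .$$

These functions are convex, so the convergence is uniform on compact sets. The limit takes negative values because $\beta<1$. As in the proof of Theorem 4, the point $(\mu^*,\nu^*)$ therefore converges to the nearest point at which the limit is nonpositive.

That point is $(\beta,\sqrt{\beta(1-\beta)})$ for $\varrho=1$, and $(0,\sqrt{\beta/(1-\beta)})$ for $\varrho=0$. The corresponding cosines are $\sqrt\beta$ and $0$.

For the last assertion, let $P$ project onto the span of the within-cluster differences. This span is independent of $\mathbf w^*$ and has dimension at most $mk$. Given the unsorted items, the ranks depend only on $P\mathbf w^*$. Given the items and $P\mathbf w^*$, the remaining component of $\mathbf w^*$ is symmetric about zero. Any unit vector $\mathbf w$ computed from the data thus satisfies

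$$\mathbb E\,\mathbf w\cdot\mathbf w^*=\mathbb E\,\mathbf w\cdot P\mathbf w^*\le\big(\mathbb E\|P\mathbf w^*\|^2\big)^{1/2}\le\sqrt{mk/d}.\qquad\square$$
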